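# Vocabulary aggregation without a dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vocabulary divides an interval into finitely many words. We study the aggregation of vocabularies when no dictionary matches the words of different agents, and ask how many words the collective vocabulary needs. Suppose that $n\ge2$ agents use at most $m+1\ge2$ words each, and that the aggregation rule is unanimous, anonymous and continuous. Then $m+1$ collective words suffice if and only if $m+1$ is odd, while ordinal stability forces the common refinement, with up to $nm+1$ words. Our main result concerns separable rules, which keep any endpoint shared by all agents and treat each side of it as a rescaled copy of the problem. For these rules, $2m+1$ words suffice for every $n$ and, given $m$, are necessary for all but finitely many $n$. With two agents, they are necessary if and only if $m+1$ is a power of two.

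## 1 Introduction

Grading scales rarely come with a translation. Two universities that launch a joint degree may sort the same exam scores into four and six classes. Two hospitals may divide the same clinical index into different numbers of risk levels. Each party can see where the other draws its lines, but there may be no agreed way to say which class of one corresponds to which class of the other.

LiCalzi and Yasar (2026) call such a scale a *vocabulary* and characterize rules that merge individual vocabularies into a collective one. Their agents may use different numbers of words, but all words come from one ordered list. This list works as a dictionary: it tells the rule which endpoints should be compared. The same holds in interval aggregation, where each endpoint is known to be a left or a right one (Endriss et al., 2022; Miller, 2023; Yu, 2026). With a dictionary of $m+1$ words, the collective vocabulary never needs more than $m+1$.

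We remove the dictionary and ask how many words the group must then be prepared to use. Keeping every line that anyone draws takes up to $nm+1$ words for $n$ agents. The following table shows how much better a unanimous, anonymous and continuous rule can do.

| Further requirement | Collective words needed in the worst case |
|---|---|
| None | $m+1$ if $m$ is even, $m+2$ if $m$ is odd |
| Separability | at most $2m+1$; exactly $2m+1$ for all $n$ large enough, given $m$ |
| Ordinal stability | $nm+1$ |

Separability means that an endpoint shared by all agents splits the problem in two, and that the same rule is used on each side after rescaling. The middle row is our main result. For each $m$, its possible exceptions lie among the divisors of an explicit multiple of the $m$-th Catalan number. Exceptions do occur, but they save only $O(\log m)$ words.

The first row follows by combining two known results. Continuous, anonymous and unanimous aggregation on a finite connected cell complex is possible exactly when the complex is contractible (Chichilnisky and Heal, 1983; Weinberger, 2004). The spaces of vocabularies turn out to be those studied by Andersen et al. (1993), which are contractible in even dimensions only. This criterion does not explain the middle row, where the number of words nearly doubles even on contractible domains.

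The last row comes from a characterization of oligarchies. Mirkin (1975), Fishburn and Rubinstein (1986) and Chambers and Miller (2011) obtain oligarchies for general partitions from independence or lattice axioms. We obtain them for interval partitions from stability and continuity.

Section 2 presents the model. Section 3 states the basic axioms and proves the first and last rows. Section 4 treats separable rules. Section 5 shows that, for suitable population sizes, about $m/2$ extra words are needed even if one only asks to keep shared endpoints and shared words. The longer proofs are in the appendix.

## 2 Setup

### 2.1 An example

**Example 1.** Two schools score exams in $(0,1)$. The first has two grades, separated at $0.5$. The second has three, separated at $0.2$ and $0.6$. They agree to average their endpoints.

To do so, they must decide which of the three grades the first school is missing. If it is the lowest, the first school's endpoints are $(0,0.5)$ and the average is $(0.1,0.55)$. If it is the highest, they are $(0.5,1)$ and the average is $(0.35,0.8)$.

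No convention removes the difficulty. For small $\epsilon$, the scales $\{\epsilon,0.5\}$ and $\{0.5,1-\epsilon\}$ group almost all scores as the first school does. Yet averaging sends them to very different outcomes.

### 2.2 The model

Let $X=(0,1)$. A *vocabulary* is a finite set $V\subset X$ of *endpoints*. Its *words* are the $|V|+1$ intervals into which it divides $X$, and they carry no labels. We allow the one-word vocabulary $\emptyset$, which is a limit of the others.

Let $\mathcal V_\ell$ be the set of vocabularies with at most $\ell$ endpoints. The distance between $V$ and $V'$ is the Hausdorff distance between $V\cup\{0,1\}$ and $V'\cup\{0,1\}$. Thus a word may disappear by shrinking to zero length. This is the quotient topology obtained from lists $0\le s_1\le\dots\le s_\ell\le1$ by forgetting labels. For instance, $\mathcal V_1$ is a circle, because $\{s\}$ tends to $\emptyset$ as $s$ tends to either $0$ or $1$.

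Fix $m\ge1$ and a set of agents $N=\{1,\dots,n\}$ with $n\ge2$. A *profile* is a list $P=(V_1,\dots,V_n)\in\mathcal V_m^n$. An *aggregation rule* is a map $f:\mathcal V_m^n\to\mathcal V_\ell$ for some $\ell$. Its *size* is $\max_P|f(P)|$, which is one less than the largest number of words it uses.

Let $s_1<\dots<s_d$ be the points of $\bigcup_iV_i$, and let $S_j=\{i:s_j\in V_i\}$. The *type* of the profile is $\sigma=[S_1|\cdots|S_d]$, and $d$ is its *length*. The types are the finite sequences of nonempty coalitions in which each agent appears at most $m$ times.

## 3 Unlabeled vocabularies

### 3.1 Axioms

The first property asks that a group in full agreement keep its vocabulary.

**Unanimity.** $f(V,\dots,V)=V$ for every $V\in\mathcal V_m$.

The second asks that agents be treated alike.

**Anonymity.** $f(\pi P)=f(P)$ for every profile $P$ and every permutation $\pi$ of $N$.

The third excludes the jump in Example 1.

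**Continuity.** The map $f$ is continuous.

A rule with these three properties is *admissible*.

### 3.2 Parity

We use the following result of Andersen et al. (1993). Appendix A.1 recalls its proof.

**Lemma 1.** *For even $\ell$, the space $\mathcal V_\ell$ is contractible. For odd $\ell$, collapsing $\mathcal V_{\ell-1}$ to a point is a homotopy equivalence from $\mathcal V_\ell$ to the $\ell$-sphere.*

The classical arguments of Eckmann (1954), Chichilnisky (1980) and Chichilnisky and Heal (1983) now apply.

**Theorem 1.** *The least size of an admissible rule is $m$ if $m$ is even and $m+1$ if $m$ is odd.*

*Proof.* Let $\ell$ be the even number in $\{m,m+1\}$. The unanimous profiles form a subcomplex of the cell complex described in Appendix A.1. Define $f$ there by unanimity. Extend it cell by cell into the contractible space $\mathcal V_\ell$, making the same choice for types that differ by a permutation of the agents. The result is admissible.

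Unanimity forces size at least $m$. Suppose that $m$ is odd and an admissible rule $f$ has size $m$. By Lemma 1, it induces a homomorphism from $H_m(\mathcal V_m^n)=\mathbb Z^n$ to $H_m(\mathcal V_m)=\mathbb Z$. By anonymity, all unit vectors have the same image $k$. Unanimity then gives $nk=1$, which is impossible. ∎

Thus agents with at most five grades can always be given five collective grades. Agents with at most four grades also need five.

### 3.3 Stable rules

LiCalzi and Yasar (2026) require the outcome to depend only on the order structure of $X$.

**Stability.** $f(\varphi(P))=\varphi(f(P))$ for every profile $P$ and every increasing bijection $\varphi$ of $X$.

In their model this leads to rules based on order statistics, such as the median. Without a dictionary the conclusion is different. A rule is an *oligarchy* if there is a nonempty $\Omega\subseteq N$ such that $f(P)=\bigcup_{i\in\Omega}V_i$ for every $P$.

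**Theorem 2.** *A rule is unanimous, continuous and stable if and only if it is an oligarchy. Hence the only stable admissible rule is the common refinement $\bigcup_{i\in N}V_i$, which has size $nm$.*

*Proof.* Oligarchies have the three properties. For the converse, we start with a standard argument for ordinal scales (Marichal and Mesiar, 2009). Let $P$ have type $\sigma$ and points $s_1<\dots<s_d$. Increasing bijections that fix these points move any other point to infinitely many positions. Since $f(P)$ is finite, $f(P)=\{s_j:j\in J\}$ for some index set $J$. Any two profiles of the same type are related by an increasing bijection, so $J$ depends only on $\sigma$.

Call $S$ *winning* if $J$ is nonempty for the type $[S]$. Fix $s_j$, and send the earlier points to $0$ and the later points to $1$. The limit has type $[S_j]$. By continuity, $j\in J$ if and only if $S_j$ is winning.

Now take disjoint nonempty coalitions $S$ and $T$, and let the two points of a profile of type $[S|T]$ merge. By continuity, $S\cup T$ is winning if and only if $S$ or $T$ is. So a coalition is winning exactly when it meets $\Omega=\{i:\{i\}\text{ is winning}\}$. Unanimity gives $\Omega\ne\emptyset$. Under anonymity, $\Omega=N$. ∎

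## 4 Separable rules

Suppose that all schools put the pass mark at $t$. It is natural to keep this mark, and then to settle the failing grades and the passing grades as two separate problems of the original kind.

For $0<t<1$, define the *concatenation*
$$V*_tV'=tV\cup\{t\}\cup\big(t+(1-t)V'\big).$$
It places a rescaled copy of $V$ to the left of $t$ and one of $V'$ to the right. Profiles are concatenated agent by agent. A profile has the form $P*_tP'$ exactly when all agents share the endpoint $t$.

**Separability.** $f(P*_tP')=f(P)*_tf(P')$ whenever $P*_tP'\in\mathcal V_m^n$.

This property takes the place of the component-wise separability of LiCalzi and Yasar (2026), which requires labels. Besides independence between the two sides, it asks that the same rule be used after a change of origin and unit. Every oligarchy is separable.

### 4.1 Main result

Let $L(n,m)$ be the least size of a separable admissible rule. Let $C_k=\frac1{k+1}\binom{2k}{k}$ be the $k$-th Catalan number.

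**Theorem 3.** *For all $n\ge2$ and $m\ge1$, $L(n,m)\le2m$. Moreover:*

*(i) $L(n,m)=2m$ if $n$ does not divide $C_m\cdot\operatorname{lcm}(1,\dots,m)$;*

*(ii) $L(n,m)=2m$ if $m+1=dp^e$, where $p$ is a prime dividing $n$ and $d,e$ are integers with $1\le d\le p/2$ and $e\ge0$;*

*(iii) in every case, $L(n,m)\ge2m-1-2\log_3(m+1)$.*

For example, take scales with at most five grades. Nine collective grades serve a committee of any size. Eight are too few whenever the committee size does not divide $168$.

The theorem rests on two lemmas, proved in Appendices A.2 and A.4. The first is an existence result and gives no closed formula for the rule. In the second, $[z^j]$ denotes the coefficient of $z^j$.

**Lemma 2.** *There is a separable admissible rule with $|f(P)|\le2\min_i|V_i|$ for every $P$.*

**Lemma 3.** *If $L(n,m)<2m$, there is a polynomial $\alpha\in z\mathbb Z[z]$ such that*
$$\sum_{k=0}^m(-1)^kC_k\,\gamma_k=0,\qquad\text{where }\gamma_k=[z^{m-k}](1+\alpha)^{n(k+1)}.\tag{1}$$

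*Proof of Theorem 3.* Lemma 2 gives the upper bound. For (i) and (ii), suppose that $L(n,m)<2m$, so that (1) holds. We have $\gamma_m=1$. Differentiating $(1+\alpha)^{n(k+1)}$ shows that
$$n(k+1)\ \text{ divides }\ (m-k)\gamma_k\qquad(0\le k<m).\tag{2}$$

(i) Multiply (1) by $\operatorname{lcm}(1,\dots,m)$. By (2), $n$ divides each term with $k<m$. So it divides the last term, contrary to the hypothesis.

(ii) Let $k<m$, and let $p^v$ be the largest power of $p$ dividing $m-k$. Since $0<m-k<p^{e+1}$, we have $v\le e$. Hence $p^v$ divides $(m+1)-(m-k)=k+1$. By (2), $p$ divides $\gamma_k$. Then (1) shows that $p$ divides $C_m$.

On the other hand, $2(2m+1)C_m=\binom{2m+2}{m+1}$. By Kummer's theorem, the exponent of $p$ in this binomial coefficient is the number of carries when $m+1$ is added to itself in base $p$. There are none for odd $p$, and there is one for $p=2$. In both cases $p$ does not divide $C_m$, a contradiction.

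(iii) Take a prime $p$ dividing $n$ and expand $m+1$ in base $p$. For odd $p$, each nonzero digit is a sum of at most two positive integers not exceeding $p/2$. For $p=2$, each nonzero digit is $1$. In both cases $m+1=h_1+\dots+h_r$, where each $h_j$ has the form in (ii) and $r\le2+2\log_3(m+1)$.

Let $f$ be separable and admissible. By (ii), its restriction to $\mathcal V_{h_j-1}^n$ returns at least $2h_j-1$ words at some profile. This is trivial if $h_j=1$. The concatenation of these $r$ profiles lies in $\mathcal V_m^n$ and receives at least $2(m+1)-r$ words. So $f$ has size at least $2m+1-r$. ∎

### 4.2 Two agents

An arithmetic condition in Theorem 3 is unavoidable. With two agents the common refinement has size $2m$, and we can tell exactly when a separable admissible rule improves on it.

**Theorem 4.** *$L(2,m)=2m$ if and only if $m+1$ is a power of two.*

Sufficiency is Theorem 3(ii). Appendix A.5 constructs a smaller rule in every other case. For instance, two agents with at most three words each can manage with four collective words, whereas two agents with at most four words each need seven.

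## 5 Local unanimity

One may suspect that the extra words are due only to the independence and rescaling built into separability. The following weaker property involves neither.

**Local unanimity.** An endpoint shared by all agents is a collective endpoint, and a word shared by all agents is a collective word.

**Proposition 5.** *Let $r=\lceil m/2\rceil$ and suppose that $2^r$ divides $n$. Every locally unanimous admissible rule has size at least $m+r$.*

*Proof.* We use a cup-product argument in the manner of Lusternik and Schnirelmann. Let $\ell$ be the size of the rule. Fix $m-r$ common endpoints. They divide $X$ into at least $r$ intervals. Choose $r$ of these, call them *windows*, and identify each with $X$ by rescaling.

The space $M$ of unordered pairs in the circle $\mathcal V_1$ is a Möbius band. Its boundary consists of the pairs with equal members, and we identify it with $\mathcal V_1$. A point of $M^r$ assigns a pair to each window. Choosing one member of each pair, and adding the common endpoints, gives $2^r$ vocabularies in $\mathcal V_m$. Give each of them to $n/2^r$ agents. By anonymity, the collective vocabulary is a well-defined continuous function on $M^r$. Its restriction to window $j$ is a continuous map $g_j:M^r\to\mathcal V_\ell$.

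Let $B_j\subset M^r$ be the set where the $j$-th coordinate lies in $\partial M$. By local unanimity, $g_j$ equals that coordinate on $B_j$. The subcomplex $\mathcal V_1$ is a retract of an open neighborhood in $\mathcal V_\ell$. Let $U_j\supseteq B_j$ be the preimage of this neighborhood under $g_j$. Then the projection $B_j\to\partial M$ extends to $U_j$.

Use cohomology modulo $2$. The generator $\omega$ of $H^2(M,\partial M)$ is the coboundary of the generator of $H^1(\partial M)$. By the extension just noted, its pullback $\omega_j\in H^2(M^r,B_j)$ comes from $H^2(M^r,U_j)$. Therefore $\omega_1\cdots\omega_r$ comes from $H^{2r}(M^r,\bigcup_jU_j)$. By the Künneth formula, this product is nonzero in $H^{2r}(M^r,\bigcup_jB_j)$. Hence the sets $U_j$ do not cover $M^r$.

At a point outside all of them, every window contains at least two collective endpoints. Together with the $m-r$ common endpoints, this makes $m+r$. ∎

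Separable admissible rules are locally unanimous. So, under local unanimity, the least size that suffices for every $n$ lies between $\lceil3m/2\rceil$ and $2m$. We leave its exact value open, along with the values of $L(n,m)$ that Theorems 3 and 4 do not determine.

## A Appendix

We use standard facts about cell complexes and degrees; see Hatcher (2002).

### A.1 The complex of profiles

Let $\Delta^d=\{0\le s_1\le\dots\le s_d\le1\}$. This is a simplex whose barycentric coordinates are the $d+1$ gaps $s_1,\,s_2-s_1,\dots,1-s_d$, numbered from $0$ to $d$. For a type $\sigma=[S_1|\cdots|S_d]$, define $\chi_\sigma:\Delta^d\to\mathcal V_m^n$ by giving agent $i$ the vocabulary $\{s_j:i\in S_j\}\setminus\{0,1\}$.

This continuous map sends the interior of $\Delta^d$ bijectively onto the profiles of type $\sigma$. On the facet where gap $j$ vanishes it equals $\chi_{\partial_j\sigma}$. Here $\partial_0$ deletes $S_1$, $\partial_d$ deletes $S_d$, and every other $\partial_j$ replaces $S_j|S_{j+1}$ by $S_j\cup S_{j+1}$. Thus $\mathcal V_m^n$ is a finite cell complex with one cell for each type, and the cellular boundary of $\sigma$ is $\sum_j(-1)^j\partial_j\sigma$. It is a subcomplex of the usual bar construction on the monoid $(2^N,\cup)$.

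*Proof of Lemma 1.* The same construction with one agent gives $\mathcal V_\ell$ one cell $\varepsilon_d$ in each dimension $d\le\ell$. The boundary of $\varepsilon_d$ is $\varepsilon_{d-1}$ for even $d\ge2$ and zero for odd $d$. The $2$-cell is attached along $\varepsilon_1\varepsilon_1\varepsilon_1^{-1}$. So for even $\ell$ the space is simply connected and acyclic, hence contractible. For odd $\ell$, collapsing the contractible subcomplex $\mathcal V_{\ell-1}$ is a homotopy equivalence onto a sphere. ∎

### A.2 Building separable rules

Concatenation extends continuously to $t\in[0,1]$ by $V*_0V'=V'$ and $V*_1V'=V$. Call a type *split* if one of its coalitions is $N$. The simplex of a split type $[\sigma|N|\tau]$ is the join of the simplices of $\sigma$ and $\tau$. We write its points as $(u,t,v)$, meaning the list $(tu,\,t,\,t+(1-t)v)$.

Setting $f_\sigma=f\circ\chi_\sigma$ identifies a continuous, anonymous and separable rule with a family of continuous maps satisfying:

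- **(F)** $f_\sigma$ equals $f_{\partial_j\sigma}$ on the $j$-th facet;
- **(A)** $f_{\pi\sigma}=f_\sigma$ for every permutation $\pi$ of the agents;
- **(S)** $f_{[\sigma|N|\tau]}(u,t,v)=f_\sigma(u)*_tf_\tau(v)$.

We always assign $\emptyset$ to the empty type. Unanimity then follows from (S) by induction on the number of endpoints.

Such a family can be built by induction on the length $d$. Suppose that the three conditions hold for shorter types.

*Split types.* Define the map by (S). It is continuous on the join, and it satisfies (A). If $N$ occurs more than once, the choice of occurrence does not matter, because each choice concatenates the same rescaled pieces.

To check (F), note that the gaps of $[\sigma|N|\tau]$ are those of $\sigma$ followed by those of $\tau$. If $\sigma$ is nonempty, closing its $j$-th gap gives the type $[\partial_j\sigma|N|\tau]$, and (S) restricts to the formula for that type. If $\sigma$ is empty, closing its only gap means $t=0$, which gives $\tau$ and $f_\tau$. The gaps of $\tau$ are handled symmetrically.

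*Unsplit types.* Condition (F) prescribes a continuous map on $\partial\Delta^d$, which is the same for all permutations of the type. We may choose any continuous extension to $\Delta^d$, provided that we use it for all these permutations.

With a time parameter added, the same procedure builds homotopies through such families.

*Proof of Lemma 2.* Let $\mu(\sigma)$ be the least number of appearances of an agent in $\sigma$. Then
$$\mu(\partial_j\sigma)\le\mu(\sigma),\qquad\mu([\sigma|N|\tau])\ge\mu(\sigma)+\mu(\tau)+1.$$
We construct $f_\sigma$ with values in $\mathcal V_{2\mu(\sigma)}$. For a split type, (S) gives at most $2\mu(\sigma)+2\mu(\tau)+1$ endpoints, which is within the bound. For an unsplit type $\sigma$, the boundary values lie in $\mathcal V_{2\mu(\sigma)}$. This space is contractible, so they extend within it. ∎

### A.3 Degrees

A rule is *cellular* if $f_\sigma$ takes values in $\mathcal V_d$ whenever $\sigma$ has length $d$.

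**Lemma 4.** *If there is a separable admissible rule of size $\ell$, there is a cellular one of size at most $\ell$.*

*Proof.* Let $f$ be the given rule and put $\lambda(\sigma)=\max_u|f_\sigma(u)|$. This number is invariant under permutations of the agents. By (F) and (S),
$$\lambda(\partial_j\sigma)\le\lambda(\sigma),\qquad\lambda([\sigma|N|\tau])=\lambda(\sigma)+\lambda(\tau)+1.$$
Following Appendix A.2, we build a homotopy that starts at $f$, stays in $\mathcal V_{\lambda(\sigma)}$ on the simplex of $\sigma$, and ends at a cellular rule. For split types, (S) preserves all three requirements.

For an unsplit type $\sigma$ of length $d$, the homotopy is already given on $(\Delta^d\times\{0\})\cup(\partial\Delta^d\times[0,1])$. This set is a $d$-disc. It is mapped into $\mathcal V_{\lambda(\sigma)}$, and its boundary is mapped into the $(d-1)$-skeleton. By cellular approximation, this map can be deformed into the $d$-skeleton within $\mathcal V_{\lambda(\sigma)}$, keeping the boundary fixed. The deformation supplies the extension to $\Delta^d\times[0,1]$. ∎

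For a cellular separable admissible rule, $f_\sigma$ induces a self-map of the sphere $\Delta^d/\partial\Delta^d=\mathcal V_d/\mathcal V_{d-1}$. Let $\theta(\sigma)\in\mathbb Z$ be its degree, with $\theta=1$ for the empty type. Then $\theta$ is invariant under permutations of the agents, and $\theta(\sigma)=0$ if the length of $\sigma$ exceeds the size of the rule. Moreover,
$$\theta([\sigma|N|\tau])=\theta(\sigma)\,\theta(\tau),\tag{3}$$
$$\theta(\sigma)=\sum_{j=0}^d(-1)^j\theta(\partial_j\sigma)\qquad\text{if $\sigma$ has even length }d\ge2.\tag{4}$$

For (3), use the coordinates $(u,t,v)$ in both source and target. By (S), the sphere map of $[\sigma|N|\tau]$ is the smash product of the sphere map of $\sigma$, the identity of a circle, and the sphere map of $\tau$. Degrees multiply under smash products. Equation (4) holds because a cellular map commutes with boundaries, and $\partial\varepsilon_d=\varepsilon_{d-1}$ for even $d$.

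### A.4 The Catalan equation

*Proof of Lemma 3.* By Lemma 4, there is a cellular separable admissible rule of size less than $2m$. Its degrees vanish on all types of length $2m$.

**Step 1: dealing endpoints in turn.** Seat the agents around a table. Take integers $1\le k_1,\dots,k_d\le n$ whose sum, called the *weight*, is at most $nm$. Let $S_1$ consist of the first $k_1$ agents, $S_2$ of the next $k_2$, and so on around the table. No agent appears more than $m$ times, so these coalitions form a type. With an indeterminate $x$, write
$$\langle x^{k_1},\dots,x^{k_d}\rangle=\theta([S_1|\cdots|S_d]).$$
Set the bracket equal to $0$ if some exponent is $0$. The empty bracket equals $1$. Let $q$ be a second indeterminate. Extend the bracket multilinearly over $\mathbb Z[q]$ to lists of polynomials whose degrees in $x$ are each at most $n$ and sum to at most $nm$.

By anonymity, the seat at which the dealing starts is irrelevant. So (3) gives, for lists $\mathbf u$ and $\mathbf v$,
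$$\langle\mathbf u,\,x^n-q^n,\,\mathbf v\rangle=\langle\mathbf u\rangle\langle\mathbf v\rangle.\tag{5}$$
If $d\ge2$ is even and every product $u_ju_{j+1}$ has degree at most $n$ in $x$, then
$$\begin{aligned}\langle u_1,\dots,u_d\rangle={}&u_1(1)\langle u_2,\dots,u_d\rangle+u_d(1)\langle u_1,\dots,u_{d-1}\rangle\\&+\sum_{j=1}^{d-1}(-1)^j\langle u_1,\dots,u_ju_{j+1},\dots,u_d\rangle,\end{aligned}\tag{6}$$
where $u(1)$ is the value at $x=1$.

It suffices to check (6) on monomials. If all exponents are positive, it is (4), because adjacent coalitions are disjoint and consecutive around the table. If some $u_i=1$, the two terms that remove this entry cancel, and all other terms vanish.

**Step 2: a quadratic identity.** Put
$$a=x-q,\qquad b=x^{n-1}+x^{n-2}q+\dots+q^{n-1},$$
so that $ab=x^n-q^n$. We evaluate the bracket on alternating lists of $a$ and $b$. This choice is borrowed from the periodic resolution of a cyclic group, which corresponds to $q=1$; see Brown (1982) and, for general factorizations, Eisenbud (1980).

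For $1\le j\le m$, define the following polynomials in $q$:
$$e_j=\langle\underbrace{a,b,\dots,a,b}_{2j}\rangle,\qquad o_j=\langle\underbrace{a,b,\dots,a}_{2j-1}\rangle,\qquad\bar o_j=\langle\underbrace{b,a,\dots,b}_{2j-1}\rangle.$$
Also set $e_0=1$, $o_0=a(1)=1-q$ and $\bar o_0=b(1)$.

Apply (6) to $e_j$. The two outer terms are $o_0\bar o_j$ and $o_j\bar o_0$. By (5), multiplying entries $2i+1$ and $2i+2$ contributes $-e_ie_{j-1-i}$, for $0\le i\le j-1$. Multiplying entries $2i$ and $2i+1$ contributes $o_i\bar o_{j-i}$, for $1\le i\le j-1$. Hence
$$e_j+\sum_{i=0}^{j-1}e_ie_{j-1-i}=\sum_{i=0}^jo_i\bar o_{j-i}\qquad(1\le j\le m).$$
We also have $e_0=q^n+o_0\bar o_0$. Let $E=\sum_{j=0}^me_jz^j$, and define $O$ and $\bar O$ likewise. Then
$$E+zE^2\equiv q^n+O\bar O\pmod{z^{m+1}}.\tag{7}$$

**Step 3: choosing $q$.** Write $e_j=\sum_re_{j,r}(q-1)^r$ and $o_j=\sum_ro_{j,r}(q-1)^r$, with integer coefficients. Define $\alpha=\sum_{s=1}^m\alpha_sz^s$ recursively by
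$$\alpha_s=\sum o_{j,r}\,\alpha_{s_1}\cdots\alpha_{s_r},\tag{8}$$
where the sum runs over $j\ge1$, $r\ge0$ and $s_1,\dots,s_r\ge1$ with $j+s_1+\dots+s_r=s$.

Substitute $q=1+\alpha$. Then $o_0=-\alpha$, and (8) says that $O\equiv0\pmod{z^{m+1}}$. Let $F\in\mathbb Z[z]$ be the result of the same substitution in $E$. By (7),
$$F+zF^2\equiv(1+\alpha)^n\pmod{z^{m+1}}.$$
This congruence determines the coefficients of $F$ up to degree $m$. The Catalan series $c(y)=\sum_kC_ky^k$ satisfies $c=1+yc^2$, so the solution is
$$F\equiv\sum_{k=0}^m(-1)^kC_k\,z^k(1+\alpha)^{n(k+1)}\pmod{z^{m+1}}.$$
The left side of (1) is therefore $[z^m]F$.

**Step 4: this coefficient vanishes.** For $D\ge1$ and $W\le n(m+1)$, let $G(D,W)$ be the subgroup of $\mathbb Z$ generated by the monomial brackets with $D-1$ entries and weight at most $W-n$. It is zero if $W<n$. By (5),
$$G(D,W)\,G(D',W')\subseteq G(D+D',\,W+W')\qquad\text{if }W+W'\le n(m+1).\tag{9}$$

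The polynomials $a$ and $b$ are homogeneous in $(x,q)$, of degrees $1$ and $n-1$. Thus $e_j$ is an integer combination of terms, each of which is some $q^h$ times a monomial bracket of weight $nj-h$. Only terms with $h\ge r$ contribute to $e_{j,r}$. The same argument applies to $o_j$ for $j\ge1$, with $n(j-1)+1$ in place of $nj$. Hence
$$e_{j,r}\in G\big(2j+1,\ n(j+1)-r\big),\qquad o_{j,r}\in G\big(2j,\ nj+1-r\big).$$

It follows by induction that $\alpha_s\in G(2s,\,ns+1)$. Indeed, (9) applies to each term of (8), where the first indices sum to $2s$ and the second indices sum to $(nj+1-r)+n(s-j)+r=ns+1$.

Finally, $[z^m]F$ is a sum of products $e_{j,r}\,\alpha_{s_1}\cdots\alpha_{s_r}$ with $j+s_1+\dots+s_r=m$. In each product the first indices sum to $2m+1$, and the second indices sum to $n(j+1)-r+n(m-j)+r=n(m+1)$. So $[z^m]F\in G(2m+1,\,n(m+1))$. This group is generated by degrees of types of length $2m$, all of which vanish. ∎

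### A.5 Saving a word with two agents

*Proof of Theorem 4.* It remains to treat the case where $m+1$ is not a power of two. Adding $m+1$ to itself in base $2$ then produces at least two carries, so $C_m$ is even by Kummer's theorem. We construct a separable admissible rule with values in $\mathcal V_{2m-1}$.

An unsplit type is now a string of the letters $1$ and $2$. The longest types are the strings with $m$ letters of each kind. Call a string of even length *paired* if its letters in positions $2i-1$ and $2i$ differ for every $i$. For a string $\tau$ of length $2m-1$, let $\eta(\tau)=1$ if deleting its first letter leaves a paired string, and $\eta(\tau)=0$ otherwise. Exchanging the agents does not change $\eta$.

Following Appendix A.2, build a cellular family on the types of length less than $2m$, with these choices for unsplit types of length $d$.

- If $d$ is even, extend within the contractible space $\mathcal V_d$.
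- If $d$ is odd and $d<2m-1$, extend within the contractible space $\mathcal V_{d-1}$. The degree is zero.
- If $d=2m-1$, first extend within $\mathcal V_{2m-2}$. Then alter the map in the interior by adding a sphere, so that $\theta(\tau)=(-1)^{m+1}\frac{C_m}{2}\,\eta(\tau)$. Lemma 1 provides spheres of every degree.

Equations (3) and (4) hold for the types treated so far. For a type $\sigma$ of length $2m$, the prescribed boundary map $\partial\Delta^{2m}\to\mathcal V_{2m-1}$ has degree $\sum_j(-1)^j\theta(\partial_j\sigma)$. By Lemma 1, it extends within $\mathcal V_{2m-1}$ if this sum is zero. We compute the contributions of split and unsplit faces separately.

*Split faces.* We claim that, for an unsplit type of length $2k$ with $1\le k\le m$, the split faces contribute $(-1)^kC_k$ if the string is paired, and $0$ otherwise. For $k<m$ the unsplit faces have degree zero, so by (4) this contribution is also the degree of the type.

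Argue by induction on $k$. Face $j$ is split when letters $j$ and $j+1$ differ. By (3), its degree is the product of the degrees of the strings before and after these two letters. For even $j$, both strings have odd length less than $2m-1$, and the product is zero. For $j=2i+1$, the product is nonzero exactly when the whole string is paired. In that case the total is
$$-\sum_{i=0}^{k-1}(-1)^{k-1}C_iC_{k-1-i}=(-1)^kC_k.$$

*Unsplit faces.* Let $\sigma$ have length $2m$. Put $c_j=1$ if its letters $j$ and $j+1$ differ, and $c_j=0$ otherwise. For $0\le i\le m-1$, put
$$w_i=(c_2c_4\cdots c_{2i})(c_{2i+3}c_{2i+5}\cdots c_{2m-1}),$$
where empty products equal $1$.

Consider the sum of $(-1)^j\eta(\partial_j\sigma)$ over the unsplit faces. Faces $0$ and $1$ contribute $w_0-(1-c_1)w_0=c_1w_0$. For $1\le i\le m-1$, faces $2i$ and $2i+1$ contribute
$$(c_2c_4\cdots c_{2i-2})\big[(1-c_{2i})c_{2i+1}-c_{2i}(1-c_{2i+1})\big](c_{2i+3}c_{2i+5}\cdots c_{2m-1})=w_{i-1}-w_i.$$
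Face $2m$ contributes $w_{m-1}$. The total is $(1+c_1)w_0$.

Since $\sigma$ has $m$ letters of each kind, $w_0=1$ forces $c_1=1$. So the total is $2$ if $\sigma$ is paired and $0$ otherwise. Multiplied by $(-1)^{m+1}C_m/2$, it cancels the contribution of the split faces. Every boundary map therefore extends, and $L(2,m)\le2m-1$. ∎
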